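# Sampling the Posterior Ranking from Random Noisy Comparisons in Quasi-Polynomial Time, at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Procaccia, Reddi and Shah asked how to select, from noisy comparisons among $m$ alternatives, the $k$ that are most likely to include the best one or to be the top $k$. They proved worst-case $\mathcal{NP}$-hardness and solved the problem under extremely high noise. We consider data drawn from their noisy comparisons model, with a uniform prior and a known accuracy. We show that the entire posterior over rankings can be sampled, to expected total variation distance $\epsilon$, in time $\exp(\mathrm{polylog}(m/\epsilon))$. The exponent does not depend on the noise level. Hence all three of their objectives can be met to within $\epsilon$ on such data. At high noise the sampler is an incremental Metropolis algorithm.

## 1 Introduction

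A laboratory that can test only $k$ of many proposed designs would like its shortlist to contain the best one. Procaccia, Reddi and Shah [12], motivated by the game EteRNA, treated this as an inference problem. Votes are noisy evidence about a hidden ranking, and the right shortlist is the one with the largest posterior probability of success.

Computing that shortlist is $\mathcal{NP}$-hard. They showed that counting wins is optimal when the noise is high enough, but their proof needs an accuracy exponentially close to $1/2$. At realistic noise levels they estimated the optimum by the Metropolis–Hastings algorithm, without a guarantee, and reported that this becomes difficult as instances grow.

The hardness result concerns adversarial data. A posterior, however, is meaningful when the data come from the model. We therefore ask whether Bayesian inference is hard on the data for which it is intended.

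### 1.1 Our model and results

Every pair of alternatives is compared $n$ times, and each comparison agrees with a uniformly random hidden ranking with a known probability $p$. The relevant scale is
$$w=\frac1{n(2p-1)^2},$$
roughly the number of places by which an alternative's rank remains uncertain. When $w$ is small, the posterior can be handled by dynamic programming. When $w$ is large, it resembles a chain of $m/w$ dense spin glasses with $w$ sites each. The main experimental setting of [12] has $w=m$.

Our main result (Theorem 3.1) samples this posterior in quasi-polynomial time for all $m$, $n$ and $p$. The error is measured in total variation on whole rankings and is averaged over the dataset. The sampler thus estimates the posterior probability of every efficiently testable event, including events that depend on exact ranks. In particular it solves all three selection problems of [12] up to an arbitrarily small additive error, and it approximates the likelihood of the data (Corollary 3.2).

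The main work is to show that for large $w$ the Metropolis chain forgets a typical starting ranking (Theorem 3.5). We regard the state of the chain after a long time as side information about the true ranking. Side information on one time scale can be simulated from side information on a shorter scale, even after an alternative is added or removed. We then use a symmetry of the model: two alternatives at the same position are exchangeable. This gives an approximate conservation law along the ranking. At the top of the ranking the conserved quantity is nonpositive, because the comparisons of a known winner are pure noise. In the bulk it is essentially nonnegative and controls all remaining information. So the information must decay geometrically across time scales.

### 1.2 Related work

The statistical view of voting goes back to Condorcet and Young [15], and Bayesian decisions for general losses were studied in [1]. Hughes, Hwang and Xia [7] gave Markov chains for these decisions. When the truth is a linear order, their mixing bound is exponential in a bias parameter of the dataset. Their rapid mixing result concerns a model whose truth may be cyclic.

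For noisy comparisons, Braverman and Mossel [3] compute the most likely ranking in polynomial time for constant $p$. Rubinstein and Vardi [13] allow $p-1/2$ to decay as a small power of $\log\log m/\log m$. Mao, Weed and Rigollet [11] determine minimax rates. Kunisky, Spielman and Yu [8] locate the recovery threshold at $w\asymp m$ for $n=1$. These results concern point estimates. Cantwell and Moore [4] approximate the posterior heuristically by belief propagation, and we use their continuous positions. We know of no earlier subexponential sampler with a guarantee at all noise levels.

Sampling algorithms for the Sherrington–Kirkpatrick model and $\mathbb Z_2$ synchronization have advanced recently [5, 9]. Those results concern binary spins and do not cover rankings.

We borrow several ideas. Insertion with banded dynamic programming is from [3]. Deducing an annealing guarantee from mixing at typical starts follows [6]. Lemma 4.1(a) is the entropy argument of [2, 10]. Removing one site at a time is the cavity method [14]. As far as we know, the comparison of time scales and its combination with the conservation law are new.

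## 2 The Model

### 2.1 Noisy comparisons and three objectives

Let $A$ be a set of $m\ge2$ alternatives. The true ranking $\sigma^*:A\to[m]$ is uniform, and $a^*$ is its top alternative. Each pair is compared $n$ times. Independently, each comparison agrees with $\sigma^*$ with probability $p\in(1/2,1)$. The dataset $D$ lists the number $n_{ab}$ of wins of $a$ over $b$. The objectives of [12] are to maximize, given $D$, the probability of the following events.

**Objective 1** *A chosen $k$-subset contains $a^*$.*

**Objective 2** *A chosen $k$-subset consists of the top $k$ alternatives.*

**Objective 3** *A chosen $k$-tuple lists the top $k$ alternatives in order.*

For $B\subseteq A$, let $D_B$ and $\sigma_B^*$ be the restrictions to $B$, and let $\mu_B$ be the law of $\sigma^*_B$ given $D_B$. We write $S_j(\sigma)$ for the top $j$ alternatives of $\sigma$.

Restricting to a fixed subset gives a smaller instance of the model. So does conditioning on the top $j$ alternatives and their order, and then deleting them. In the latter case the deleted comparisons are independent of what remains.

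### 2.2 A single pair

Put $\lambda=2p-1$, $w=1/(n\lambda^2)$ and $Y_{ab}=(n_{ab}-n_{ba})/(n\lambda)$. Let $s_{ab}=1$ if $a$ is better than $b$, and $s_{ab}=-1$ otherwise. Given $s=s_{ab}$, the margin $Y=Y_{ab}$ has mean $s$ and is subgaussian with variance proxy $w$. Its likelihood is proportional to $e^{\beta Ys}$, where $\beta=n\lambda\operatorname{artanh}\lambda$.

Suppose $w\ge4$. Then $\beta\le2/w$, so $\beta Y$ has mean and variance proxy $O(1/w)$. Let $\xi=\tanh(\beta Y)$, and let $\mathbb E_0$ refer to a uniform sign $s$. If $s$ has mean $\bar s$, then $Y$ has density $1+\xi\bar s$ with respect to $\mathbb E_0$. Both $\mathbb E_0\sinh^2(\beta Y)$ and $\mathbb E_0\sinh^4(\beta Y)$ are $O(1/w)$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(1+\xi\bar s'\,\|\,1+\xi\bar s)\le C(\bar s'-\bar s)^2/w.\tag{1}$$
The same moment bounds show that the odd function
$$\psi(\bar s)=\mathbb E_0\Big[\xi\log\frac{1+\xi\bar s}{1-\xi\bar s}\Big]\quad\text{satisfies}\quad|\psi'|,|\psi''|\le C/w\ \text{ on }[-1,1].\tag{2}$$

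### 2.3 Conventions

The letters $c,C$ denote positive absolute constants that may change from line to line. Let $M=\max(m,1/\epsilon,C)$ for a large $C$, and let $\ell=\lceil\log^2M\rceil$. A quantity is *negligible* if it is $O(e^{-c\ell})$. This property survives taking fixed roots and multiplying by $M^C$. "Whp" means except with negligible probability. All sets of alternatives have size at most $2M$.

We write $\mathrm{hel}(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is jointly convex, obeys data processing, and lies between $\mathrm{TV}^2$ and $\mathrm{KL}$. Its square root is a metric.

## 3 Selecting by Sampling

**Theorem 3.1** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given $m,n,p$, $\epsilon\in(0,1/2)$ and $D$, it performs at most $\exp(C\log^C(m/\epsilon))\log(2n)$ real arithmetic operations and outputs a ranking. If $D$ is drawn from the noisy comparisons model, the law $\nu_D$ of the output satisfies $\mathbb E\,\mathrm{TV}(\nu_D,\mu_A)\le\epsilon$.*

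**Corollary 3.2** *Within a time bound of the same form, and with probability at least $1-\epsilon$ over $D$ and the algorithm's coins, one can*

1. *find, for any $k$ and any of Objectives 1–3, a solution whose posterior success probability is within $\epsilon$ of the optimum;*
2. *estimate $\Pr[D]$ within a factor $1\pm\epsilon$.*

**Proof** Use accuracy $(\epsilon/m)^C$ and $(m/\epsilon)^C$ samples. Objective 1 needs only the law of $a^*$, which has $m$ atoms. For Objectives 2 and 3, output the empirical mode. The empirical law of $j$ samples has expected sup-norm error at most $j^{-1/2}$, whatever the support.

For the second part, draw $\sigma$ and use $\Pr[D]=\Pr[D\mid\sigma]/(m!\,\mu_A(\sigma))$. Here $\mu_A(\sigma)$ is the product, over $j$, of the posterior probability that $\sigma^{-1}(j)$ is on top once its predecessors are deleted. For an exact sample, each of these subinstances follows the model. Each factor is at least $\epsilon/(4m^2)$ except with probability $\epsilon/(4m)$. So all factors can be estimated by sampling. ■

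We first show that plausible rankings are close to one another.

**Lemma 3.3** *Let $W\ge\max(w,\ell)$, and let $\sigma,\tau$ be independent samples from $\mu_A$. Except with probability $M^Ce^{-cW}$, we have $|S_j(\sigma)\triangle S_j(\tau)|\le CW$ for all $j$ and $|\sigma(b)-\tau(b)|\le CW^2$ for all $b$.*

**Proof** Assume $W<m$, since otherwise there is nothing to prove. Let $Z^\sigma_{bc}=Y_{bc}-s_{bc}(\sigma)$. Both $(D,\sigma)$ and $(D,\tau)$ are distributed as $(D,\sigma^*)$. So, except with the stated probability, the following hold for both rankings, for every $r\in[C_1W,Cm]$ and every set $I$ of at most $4r$ consecutive alternatives. Here $C_1$ is a large constant.

(i) The matrix $Z_{I\times I}$ has operator norm at most $C\sqrt{Wr}$.

(ii) At most $W^2/r$ alternatives $b\in I$ have $|\sum_{c\in I}Z_{bc}|\ge r/4$.

Property (i) is the usual net bound. For (ii), let $i=\lfloor W^2/r\rfloor+1$. There are at most $(22r^2/W^2)^i$ choices of $i$ rows with signs. Each signed total exceeds $ir/4$ with probability at most $e^{-cir/W}$, and a union bound applies.

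Let $\Delta=\max(W,\max_j|S_j(\sigma)\setminus S_j(\tau)|)$ and $r_0=C_1\Delta$. Fix $j$, and call $b$ *crossing* if it lies in $S_j(\sigma)\triangle S_j(\tau)$. Let $V_r$ consist of the alternatives ranked in $(j-r,j+r]$ by both rankings. It omits at most $2\Delta$ members of either ranking's interval.

Let $r\ge r_0$, and let $b\in V_{2r}\setminus V_r$ be crossing. Its two ranks within $V_{2r}$ differ by at least $r-2\Delta\ge r/2$. So for one of the rankings, $|\sum_{c\in V_{2r}}Z_{bc}|\ge r/2$. Then either the sum over that ranking's whole interval or the sum over its omitted members has modulus at least $r/4$. By (ii) and (i), there are at most $CW\Delta/r$ such $b$. Summing over $r=2^ir_0$ leaves at most $CW$ crossing alternatives outside $V_{r_0}$.

Let $B,B'\subseteq V_{r_0}$ be the alternatives that cross in the two directions. By (i),
$$2|B||B'|=|\mathbb 1_B^\top(Z^\sigma-Z^\tau)\mathbb 1_{B'}|\le C\sqrt{Wr_0|B||B'|}.$$
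So $\min(|B|,|B'|)\le C\sqrt{W\Delta}$. Equally many alternatives cross in each direction. Hence $\Delta\le C\sqrt{W\Delta}+CW$, and $\Delta\le CW$.

Finally, $CW\Delta/r<1$ once $r\ge CW^2$. So every crossing alternative lies in $V_{CW^2}$, for every $j$. ■

Next we bound the effect of a new alternative $a\notin B$. For a ranking $\sigma$ of $B$, let $\mathrm{lik}(\sigma,i)$ be the likelihood of $a$'s comparisons when $a$ is inserted just after $S_i(\sigma)$. Put $\Omega(\sigma)=\sum_i\mathrm{lik}(\sigma,i)$ and $z=\sum_\sigma\mu_B(\sigma)\Omega(\sigma)$. Then
$$\mu_{B+a}(\sigma,i)=\mu_B(\sigma)\,\mathrm{lik}(\sigma,i)/z.$$
Let $\sigma^+$ denote the most likely insertion of $a$ into $\sigma$.

**Lemma 3.4** *Let $w\ge\ell$ and $u\ge C$, and let $\sigma$ be a fresh sample from $\mu_B$. Both $\Pr[\Omega(\sigma^*_B)>e^uz]$ and $\Pr[\Omega(\sigma)<e^{-u}z]$ are at most $M^C(e^{-cu^2}+e^{-cw})$.*

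**Proof** Given $D_{B+a}$, the rankings $\sigma$ and $\sigma_B^*$ are independent, with laws $\mu_B$ and $\mu_B\Omega/z$. Each of the events $\Omega(\sigma)\le2z$ and $\Omega(\sigma_B^*)\ge z/2$ therefore has conditional probability at least $1/2$. So both probabilities in the lemma are at most $2\Pr[\Omega(\sigma^*_B)/\Omega(\sigma)>e^u/2]$.

This ratio is at most $\max_i\mathrm{lik}(\sigma_B^*,i)/\mathrm{lik}(\sigma,i)$. By Lemma 3.3, the logarithm of each of these is a sum of at most $Cw$ terms $\pm2\beta Y_{ab}$. Given $\sigma$ and the true ranking, the terms are independent. The sum thus has bounded mean and bounded variance proxy. ■

Call two rankings *neighbors* if they differ by relocating one alternative. The *Metropolis chain* on $B$ runs in continuous time and jumps from $\sigma$ to each neighbor $\tau$ at rate $\min(1,\mu_B(\tau)/\mu_B(\sigma))$.

**Theorem 3.5** *There are an absolute constant $C_*$ and a time $T=T(M)\le\exp(\ell^{C_*})$ such that the following holds whenever $\ell^{C_*}\le w\le M^6$ and $m\le M$. Start the Metropolis chain on $A$ from $\sigma^*$, and run it for a time uniform in $[0,T]$. Given $(D,\sigma^*)$, the law of its final state is at negligible expected total variation distance from $\mu_A$.*

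Sections 4 and 5 prove this theorem.

**Proof of Theorem 3.1** If $w>M^6$, output a uniform ranking. By (1) and Pinsker's inequality the error is $O(m/\sqrt w)\le\epsilon$.

Otherwise add the alternatives one at a time. Total variation errors add up, so it suffices to turn an exact sample $\sigma$ from $\mu_B$ into a sample from $\mu_{B+a}$ with negligible expected error.

Suppose $w<\ell^{C_*}$, and put $\Delta=C(w+\ell)^2$. Sample from $\mu_{B+a}$, conditioned on every member of $B$ having a rank within $B$ that is at most $\Delta$ from its rank in $\sigma$. By Lemma 3.3, the excluded mass is negligible in expectation. The allowed rankings have at most $2m4^\Delta$ prefix sets. Both the constraint and the likelihood factor along the chain of prefix sets. So dynamic programming samples exactly, within the stated time.

Suppose $w\ge\ell^{C_*}$. Run the chain of Theorem 3.5 on $B+a$, starting from $\sigma^+$. Let $u=\ell^{3/4}$. By Lemma 3.4, whp $\Omega(\sigma)\ge e^{-u}z$, and then $\mu_B(\sigma)\le me^u\mu_{B+a}(\sigma^+)$. The error is therefore at most $me^u$ times that of Theorem 3.5, plus a negligible term. This is negligible. Stopping after $M^3T$ attempted jumps adds another negligible error. ■

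## 4 Comparing Time Scales

Section 5 supplies an absolute constant $d$. Set
$$R=\ell^{d+6},\quad X=10\ell^2R,\quad N=X^8,\quad t_*=5\ell N,\quad\Lambda=\ell t_*,\quad T_t=e^{3\Lambda t}.$$
From now on $\ell^{C_*}\le w\le M^6$, where $C_*$ is large enough that $w$ exceeds every fixed power of $\Lambda$ needed below. We will take $T=T_{t_*+1}$.

For a *level* $t\le t_*+1$, let $U_t(B)$ be the state of the Metropolis chain on $B$, started from $\sigma_B^*$, at a time uniform in $[0,T_t]$. Let $\kappa_t^B$ be its kernel. For any kernel $\kappa$ that takes data and a ranking of $B$ as input, define
$$\mathcal E_B(\kappa)=\mathbb E\sum_{\text{neighbors }\{\sigma,\tau\}}\min(\mu_B(\sigma),\mu_B(\tau))\,\mathrm{hel}(\kappa(\sigma),\kappa(\tau)).$$

**Lemma 4.1** *(a) $\mathcal E_B(\kappa_t^B)\le M^2/T_t$. (b) If $\sigma\sim\mu_B$ and $U\sim\kappa_t^B(\sigma)$, then $\mathbb E\,\mathrm{hel}(\kappa(\sigma),\kappa(U))\le2T_t\mathcal E_B(\kappa)$ for every $\kappa$.*

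**Proof** Fix the data, and let $P_u$ be the transition kernel at time $u$. The mutual information between the states at times $0$ and $u$ starts below $\log|B|!\le M^2$. By reversibility and $(x-y)\log(x/y)\ge(\sqrt x-\sqrt y)^2$, it decreases at a rate at least the Dirichlet sum of $P_u$. Integrating over $u$ and using convexity proves (a).

For (b), apply to each coordinate of $\sqrt\kappa$ the spectral inequality $2(1-e^{-ux})\le2ux$. ■

We say that $V$ can be *simulated* from $U$ if a kernel applied to $U$ and the data reproduces the joint law of the data, the true ranking and $V$, up to negligible total variation distance.

**Lemma 4.2** *If $|B\triangle B'|\le1$ and $t\le t_*$, then $U_{t+1}(B')$ can be simulated from $U_t(B)$ and $D_{B\cup B'}$.*

**Proof** Write $\kappa=\kappa_{t+1}^{B'}$. If $B'=B$, apply $\kappa$ to $U_t(B)$ and use Lemma 4.1.

If $B'=B-a$, apply $\kappa$ to the restriction of $U_t(B)$. Neighbors restrict to equal or neighboring rankings. Sum over the position and comparisons of $a$, using that a sum of minima is at most the minimum of the sums. This gives $\mathcal E_B(\kappa)\le M^C\mathcal E_{B'}(\kappa)$, and Lemma 4.1 applies again.

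If $B'=B+a$, apply the kernel $\kappa'(\sigma)=\kappa(\sigma^+)$ to $U_t(B)$. The ranking $(\sigma_B^*)^+$ is $\sigma^*_{B'}$ or a neighbor that is at least as likely. So $\mathbb E\,\mathrm{hel}(\kappa(\sigma^*_{B'}),\kappa'(\sigma_B^*))\le\mathcal E_{B'}(\kappa)$, which is negligible.

Next we bound $\mathcal E_B(\kappa')$. Call $\sigma$ good if $\Omega(\sigma)\ge e^{-\Lambda}z$. Assume $|\beta Y_{ab}|\le1$ for all $b$; this fails with probability $M^Ce^{-cw}$. Let $\sigma,\tau$ be good neighbors that differ by relocating $b$. Relocate $b$ in $\sigma^+$ to obtain a ranking $\sigma'$ that restricts to $\tau$. This changes the likelihood of $a$'s comparisons by a factor of at most $e^2$. Hence every ranking on the path $\sigma^+,\sigma',\tau^+$ has $\mu_{B'}$-weight at least $M^{-C}e^{-\Lambda}\min(\mu_B(\sigma),\mu_B(\tau))$. Each edge lies on at most $M^C$ such paths. Lemma 3.4 bounds the contribution of bad rankings, so
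$$\mathcal E_B(\kappa')\le M^C\big(e^\Lambda/T_{t+1}+e^{-c\Lambda^2}\big).$$

Given $D_{B'}$, the law of $\sigma_B^*$ has density $\Omega/z$ with respect to $\mu_B$. Whp this density is at most $e^\Lambda$ at $\sigma^*_B$. By Lemma 4.1(b), up to a negligible term,
$$\mathbb E\,\mathrm{hel}(\kappa'(\sigma_B^*),\kappa'(U_t(B)))\le2e^\Lambda T_t\mathcal E_B(\kappa')\le M^C\big(e^{-\Lambda}+e^{\Lambda+3\Lambda t_*-c\Lambda^2}\big).$$
This is negligible because $\Lambda=\ell t_*$. ■

Mixing now reduces to a statement about the top alternative alone.

**Theorem 4.3** *If $\ell^3\le m\le M$, the expected Hellinger distance between the laws of $a^*$ given $D$ and given $(D,U_{t_*}(A))$ is negligible.*

**Proof of Theorem 3.5** Let $U=U_{t_*+1}(A)$. Given $D$, it has law $\mu_A$. So the quantity to be bounded equals the expected total variation distance between the laws of $\sigma^*$ given $D$ and given $(D,U)$. Reveal $\sigma^*$ from the top. It suffices to show, for each $j$, that $U$ has negligible influence on the next alternative, given $D$ and the top $j$.

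The remaining set $B$ is an instance of the model. The variable $U$ is drawn from a kernel applied to $\sigma_B^*$. The form $\mathcal E_B$ of this kernel, averaged over the conditioning, is at most $\mathcal E_A(\kappa^A_{t_*+1})\le M^2/T$.

If $|B|\ge\ell^3$, Lemma 4.1(b) simulates $U$ from $U_{t_*}(B)$, and Theorem 4.3 applies. If $|B|<\ell^3$, then whp all rankings of $B$ have likelihoods within a factor of $2$. Any two are joined by at most $|B|$ relocations. Since $T\ge e^{\ell^4}$, the kernel is constant up to negligible error. ■

## 5 Forgetting the Top Alternative

This section proves Theorem 4.3. All inequalities in it hold up to an additive negligible term, which we do not write.

### 5.1 Positions and probes

Fix $m\in[\ell^3,M]$ and put $L=m/w$. A *configuration* consists of a set of $m'$ alternatives, again called $A$, and a list of probes. Each alternative $b$ has an independent uniform *position* $x_b\in[0,L]$, and smaller positions are better. Write $\rho=m'/L$.

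A *probe* $(y,\theta)$ is a dummy alternative at the known position $y$. Independently with probability $\theta$, each alternative is compared with it $n$ times. Let $\mathcal F$ consist of $D$ and the probes' comparisons, and let $\mathcal F_{-a}$ omit everything involving $a$. The variables $U_t(B)$ ignore the probes. We take all specified points to be distinct. Values at coinciding points are one-sided limits, which obey the same bounds.

For a tuple $\mathbf c$ of $r$ distinct alternatives, let $\mu_{\mathbf c}$ and $\mu_{\mathbf c}^U$ be the densities of their positions given $\mathcal F$ and given $(\mathcal F,U)$. With $U=U_t(A)$ and $U'=U_t(A-a)$, define
$$\begin{aligned}
h(\mathbf y)&=\mathbb E\big[\mathrm{hel}(\Pr[U\mid\mathcal F,x_{\mathbf c}],\Pr[U\mid\mathcal F])\,\big|\,x_{\mathbf c}=\mathbf y\big]=L^r\,\mathbb E\Big(\sqrt{\mu^U_{\mathbf c}(\mathbf y)}-\sqrt{\mu_{\mathbf c}(\mathbf y)}\Big)^2,\\
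g(x)&=\frac1w\,\mathbb E\sum_b\big(\Pr[x_b\le x\mid\mathcal F,U]-\Pr[x_b\le x\mid\mathcal F]\big)^2,\\
f(x)&=\mathbb E\big[\mathrm{hel}(\Pr[U'\mid\mathcal F],\Pr[U'\mid\mathcal F_{-a}])\,\big|\,x_a=x\big].
\end{aligned}$$
The two expressions for $h$ agree by Bayes' rule. Thus $h$ measures what the chain remembers about who is at a point, and $g$ what it remembers about who is above a point. The quantity $f$ measures what a new alternative's comparisons reveal about the chain.

For $1\le q\le3\ell+1$, *class $q$* allows $|m'-m|\le q\ell$ and at most $q\ell$ probes. It requires all probes and evaluation points to lie below $J_q=2q\ell R\le X$. In particular, $w/2\le\rho\le2w$. Let $F_q,G_q,H_q$ be the suprema over class $q$ of
$$\sum_tf(x),\qquad\sum_tg(x),\qquad\sum_th(x),\qquad\text{summed over }t_*-qN\le t\le t_*,$$
where $h$ is taken with $r=1$. These quantities increase with $q$. Put $\Gamma_q=G_q+H_q$.

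**Claim 5.1** $H_q\le CG_{q+1}+2F_{q+1}$.

**Claim 5.2** *For every large constant $K$ there is $d=d(K)$ such that $G_q\le(C/K)\Gamma_{q+1}+\ell^dF_{q+1}$. Here $C$ does not depend on $K$.*

**Claim 5.3** $F_q\le(C\ell^5/R)\,\Gamma_{q+1}$.

**Proof of Theorem 4.3** The claims give $\Gamma_q\le(C/K+C\ell^{d+5}/R)\Gamma_{q+3}$. Fix $K$ large, which fixes $d$. Since $R=\ell^{d+6}$, we get $\Gamma_q\le\Gamma_{q+3}/2$. Always $\Gamma_q\le M^C$, so $\ell$ iterations show that $\Gamma_1$ is negligible. With no probes, conditioning on $x_a=0$ amounts to conditioning on $a=a^*$. So $h(0)$ at level $t_*$ is the expected value of $\mathrm{hel}$ between the two laws in the theorem. ■

In proving the claims we write $\Gamma=\Gamma_{q+1}$. Each proof changes $O(1)$ alternatives and probes, extends the range of points by at most $\ell R+O(\ell)$, and lowers levels by at most $N/2+O(1)$. It therefore stays within class $q+1$.

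We often *pin* an alternative $c$ by conditioning on $x_c=y$. This turns $c$ into the probe $(y,1)$, and its comparisons with other probes become independent noise. By Lemma 4.2 and data processing, $U_t(A)$ may then be replaced by $U_{t-1}(A-c)$ in upper bounds.

### 5.2 Three tools

Let $\zeta_x=\rho^{-1}|\{b:x_b\le x\}|-x$. By Chernoff's bound, whp $|\zeta_x|\le C\sqrt{\ell(1+x)/w}$ for all $x$.

**Lemma 5.4** *Split $A$ into two halves. There are estimates $\hat x_b\in[0,L]$, each depending only on the comparisons within the half that does not contain $b$ and between $b$ and that half, such that whp:*

*(a) $|\hat x_b-x_b|\le C_0\ell$ whenever $\min(x_b,\hat x_b)\le\sqrt w$, where $C_0$ is a large absolute constant;*

*(b) for every interval $I\subseteq[0,\sqrt w]$ of length at most $1$ and every $r\ge0$, at most $Cwe^{-cr}+C\ell$ alternatives have $x_b\in I$ and $|\hat x_b-x_b|\ge r$.*

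**Proof** Let $B$ be the half that does not contain $b$. By Lemma 3.3 and averaging over the coins, some function $\tau$ of $D_B$ has whp all its prefix sets within $Cw$ of the true ones. Let $\hat\imath$ maximize $\sum_{c\in S_i(\tau)}Y_{cb}$ over $i$, and put $\hat x_b=L\hat\imath/|B|$.

Let $i_b$ be the number of members of $B$ that are better than $b$. Moving $i$ by $u$ steps away from $i_b$ lowers the mean of the sum by at least $u-Cw$. The maximal form of Hoeffding's inequality gives $\Pr[|\hat\imath-i_b|\ge rw]\le Ce^{-cr}$. Given the positions and $D_B$, these events are independent for different $b\notin B$. Also, whp $|Li_b/|B|-x_b|\le C\sqrt{\ell(1+x_b)/w}$. Union and Chernoff bounds finish the proof. ■

It follows that whp $|\{b:\hat x_b\le y\}|=\rho y\pm Cw$ for all $y\le\min(L,2X)$.

**Lemma 5.5** *(a) Let $\Phi$ be a bounded nonnegative function of $\mathcal F$ and $U_t(B)$, where $a\notin B$. If $|x-y|\le1/\ell$, then $\mathbb E[\Phi\mid x_a=x]\le3\,\mathbb E[\Phi\mid x_a=y]$. This remains true with $O(1)$ other positions fixed.*

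*(b) Let $r=O(1)$. If all probe margins satisfy $|\beta Y|\le C\sqrt{\ell/w}$, as they do whp, then $\sum_{\mathbf c}\mu_{\mathbf c}(\mathbf y\mid\mathcal F,\sigma^*)\le2\rho^r$.*

**Proof** For (a), fix the other positions. Whp $O(w/\ell)$ alternatives and probes lie between $x$ and $y$. The log-likelihood ratio of $a$'s comparisons then has mean and variance proxy $O(1/\ell)$. So it is at most $1$ whp.

For (b), the unordered set of positions is independent of $(D,\sigma^*)$. Its posterior is its prior tilted by the likelihood of the probes' comparisons. The sum in (b) is at most $\rho^r$ times a ratio of two prior means of this likelihood. In the numerator, $r$ random points are replaced by $\mathbf y$. That changes the number of points above each probe by at most $r$. Hence it changes the likelihood by a factor of at most $\exp(Cr\ell^2\sqrt{\ell/w})\le2$. ■

By (b), conditioning on $O(1)$ positions multiplies the expectation of a bounded nonnegative function of $(\mathcal F,\sigma^*,U)$ by at most $M^C$. In particular, simulation errors stay negligible under such conditioning. The factor is at most $3$ if the function is invariant under relabeling.

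**Lemma 5.6** *For $r=O(1)$ we have $\sum_th(\mathbf y)\le C_r\Gamma$. The same holds with $U=U_t(B)$, where $|A\setminus B|\le2$. If moreover $c_1\notin B$, we may delete from $\mathcal F$ the margin between $c_1$ and either $c_2$ or a probe.*

**Proof** Reveal the $r$ positions one at a time and use the triangle inequality. The $i$th term is invariant under relabeling the alternatives not yet revealed. So we may drop the conditioning on $c_{i+1},\dots,c_r$ at the cost of a factor $3$. What remains is at most $h(y_i)$ with $c_1,\dots,c_{i-1}$ pinned. For the second statement, simulate $U_t(B)$ from $U_{t-2}(A)$.

For the third, let $\mathcal F'$ omit the margin $Y$. Given $x_{\mathbf c}$, this margin is independent of $(\mathcal F',U)$. Also $\Pr[U\mid\mathcal F']$ is a mixture over $Y$ of $\Pr[U\mid\mathcal F]$. When $|\beta Y|\le1$, the mixing weights are within a factor $e^2$ of the law of $Y$ given $x_{\mathbf c}$. Convexity finishes the proof. ■

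### 5.3 From points to prefixes

**Proof of Claim 5.1** By Lemma 4.2, $h(x)$ at level $t+1$ is at most the same quantity for $U'=U_t(A-a)$. Apply the triangle inequality through $\Pr[U'\mid\mathcal F_{-a}]$. One side is $f(x)$. On the other side $a$ acts as the probe $(x,1)$. So at level $t+1$,
$$h(x)\le2f(x)+2I\big(\text{probe }(x,1);U'\mid\mathcal F_{-a}\big).$$

Raise the probe's parameter $\theta$ from $0$ to $1$. The derivative of the information is $\sum_bI(Y_b;U'\mid\mathcal F_{-a},\text{ the probe's other margins})$, where $Y_b$ is the probe's margin with $b$. By (1), the $b$th term is at most $(C/w)\,\mathbb E(\bar s'-\bar s)^2$. Here $\bar s'$ and $\bar s$ are the conditional means of the corresponding sign, with and without $U'$.

Revealing $Y_b$ applies the same map $\bar s\mapsto(\bar s+\xi)/(1+\xi\bar s)$ to both means. Its slope is at least $1/3$ when $|\xi|\le1/2$, which has conditional probability at least $1/2$. Hence the derivative is at most $Cg(x)$ for the configuration on $A-a$ with the extra probe $(x,\theta)$. Sum over $t$ and integrate over $\theta$. ■

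### 5.4 From prefixes to comparisons

A new alternative observes a prefix at an unknown point, whereas $g$ concerns a specified point. We must undo this blurring.

**Proof of Claim 5.2** Fix a point $x_0$. For a random vector $\Phi$, put
$$\delta\Phi=\mathbb E[\Phi\mid\mathcal F,U]-\mathbb E[\Phi\mid\mathcal F],\qquad[\Phi]=\Big(\sum_t\mathbb E\|\delta\Phi\|^2\Big)^{1/2}.$$
This is a seminorm. Let
$$v_x=w^{-1/2}\big(\mathbb 1[x_b\le x]-\mathbb 1[\hat x_b\le x_0]\big)_{b\in A}.$$
Then $[v_x]^2=\sum_tg(x)$. By Lemma 5.4, whp $\|v_x\|^2\le C(1+|x-x_0|)$.

*Step 1: two inequalities.* For an interval $I$, Cauchy–Schwarz gives $(\int_I(\mu^U_b-\mu_b))^2\le4\int_I(\sqrt{\mu^U_b}-\sqrt{\mu_b})^2$. Hence
$$[v_x-v_{x_0}]^2\le C|x-x_0|\,\Gamma.\tag{3}$$

Next let $\chi=w^{-r}\sum_{\mathbf c}\phi_{\mathbf c}(x_{\mathbf c})$, where the functions $\phi_{\mathbf c}$ are determined by $\mathcal F$ and supported on $I^r$. Let $Z$ be a random vector. Suppose that both are bounded by $M^{O(1)}$, and that whp $w^{-r}\sum_{\mathbf c}\phi_{\mathbf c}(x_{\mathbf c})^2\le\tau$ and $\|Z\|\le z$. Then
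$$[\chi Z]^2\le C_r\,\tau|I|^r\Big(\sup_{\mathbf c,\mathbf y}[Z]^2_{\mathbf c,\mathbf y}+z^2\Gamma\Big),\tag{4}$$
where $[Z]_{\mathbf c,\mathbf y}$ is the seminorm after pinning $\mathbf c$ at $\mathbf y\in I^r$.

To see this, let $Z^U_{\mathbf c,\mathbf y}$ and $Z_{\mathbf c,\mathbf y}$ be the pinned conditional means of $Z$, with and without $U$. Then
$$\delta(\chi Z)=w^{-r}\sum_{\mathbf c}\int\phi_{\mathbf c}\Big(\mu^U_{\mathbf c}\,(Z^U_{\mathbf c,\mathbf y}-Z_{\mathbf c,\mathbf y})+(\mu^U_{\mathbf c}-\mu_{\mathbf c})Z_{\mathbf c,\mathbf y}\Big)d\mathbf y.$$
Apply Cauchy–Schwarz to each term. In the second, first factor $\mu^U-\mu=(\sqrt{\mu^U}-\sqrt\mu)(\sqrt{\mu^U}+\sqrt\mu)$, and then use Lemma 5.6. The same proof covers scalar $Z$ and vector-valued $\phi$, provided the bound $\tau$ holds for $\langle u,\phi\rangle$ simultaneously for all unit vectors $u$.

*Step 2: a cutoff.* Let $B_-$ and $B_+$ consist of the alternatives with $\hat x_b$ in $(x_0-K,x_0]$ and in $(x_0,x_0+K]$. Let $\alpha_\pm(x)$ be the fraction of $B_\pm$ with $x_b\le x$. If $x_0<K$, set $\alpha_-\equiv1$ instead. If $x_0>L-K$, set $\alpha_+\equiv0$ instead. Each set that is used has at least $Kw/4$ members whp. Put
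$$\Theta_x=\alpha_-(x)-\alpha_+(x),\qquad I_0=\{x\in[0,L]:|x-x_0|\le2C_0\ell\}.$$
Whp $\Theta_x=0$ for all $x\notin I_0$.

For $|x-x_0|\le1$, the quantity $1-\Theta_x$ counts members of $B_\pm$ on the wrong side of $x$, with weights at most $4/(Kw)$. Split this count according to unit intervals of position. By Lemma 5.4, only $O(\ell)$ intervals contribute. An interval at distance $r$ from $x_0$ has $\tau\le CK^{-2}(e^{-cr}+\ell/w)$. Applying (4) with $Z=v_x$ to each interval gives
$$[v_x(1-\Theta_x)]\le C\sqrt\Gamma/K\qquad(|x-x_0|\le1).\tag{5}$$

For $|x-x_0|\le K$, the same argument bounds $[v_x\Theta_x]$ by $C_K\sqrt\Gamma$. For $|x-x_0|>K$, the quantity $\Theta_x$ is a signed count of the members of $B_\pm$ that lie beyond $x$. Their estimates err by at least $|x-x_0|-K$. The same splitting therefore gives
$$[v_x\Theta_x]\le\big(C_Ke^{-c|x-x_0|}+\ell^3/\sqrt w\big)\sqrt\Gamma\qquad(x\in I_0).\tag{6}$$

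*Step 3: a polynomial.* If $x_0<1/K$, the claim follows from (3), because $[v_0]=0$. So assume $x_0\ge1/K$.

Polynomials are dense in $L^1$ of any finite measure on $\mathbb R$ with an exponential moment. Choose a polynomial $Q$, depending only on $K$, such that
$$\int_{\mathbb R}\big|Q(u)-K\mathbb 1_{[-1/K,0]}(u)\big|\,C_Ke^{-c|u|}\,du\le1/K.$$
By (3), (5) and (6),
$$[v_{x_0}]\le\Big[\int_{I_0}Q(x-x_0)\,v_x\Theta_x\,dx\Big]+C\sqrt{\Gamma/K}.\tag{7}$$

*Step 4: replacing position by rank.* We show that the argument of $Q$ can be changed to $x+\zeta_x-x_0$, which is a function of the prefix at $x$.

Given $(\mathcal F,U)$, let $\mathcal Z$ be the integral of the likelihood over all positions, as a function of the probes' locations. The likelihood depends only on relative order. Put $\Upsilon(u)=\min(u,x)-ux/L$, change variables by $u\mapsto u+\eta\Upsilon(u)$, and differentiate at $\eta=0$. Since $\sum_b\Upsilon'(x_b)=\rho\zeta_x$, we obtain
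$$\rho\,\mathbb E[\zeta_x\mid\mathcal F,U]=\sum_{\text{probes }y}\Upsilon(y)\,\partial_y\log\mathcal Z=\sum_y\Upsilon(y)\sum_c\mu^U_c(y-)\big(1-e^{-2\beta Y_{cy}}\big).$$
Here $Y_{cy}$ is the margin of $c$ over the probe, or $0$ if they were not compared. The same identity holds without $U$.

We have $0\le\Upsilon\le X$, there are $O(\ell^2)$ probes, and whp the last factor is $O(\sqrt{\ell/w})$. Subtract the two identities and use Cauchy–Schwarz with Lemma 5.5(b). This gives $[\zeta_x]^2\le X^5\Gamma/w$. Pinning $O(1)$ alternatives changes $\zeta_x$ by an affine map of slope at most $1$, so the bound persists after pinning.

For $1\le j\le\deg Q$, expand $v_x\Theta_x\zeta_x^{j-1}$ as a polynomial in the bits $\mathbb 1[x_b\le x]$. This yields boundedly many sums of the form $\chi$, with $r\le j+1$, $I=[0,x]$ and $\tau\le X^{C_K}$. Apply (4) with $Z=\zeta_x$ and $z^2=X^2/w$. We get $[v_x\Theta_x\zeta_x^j]^2\le X^{C_K}\Gamma/w$. As $w$ is large, (7) remains true with the integrand
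$$\Phi_x=Q(x+\zeta_x-x_0)\,v_x\Theta_x.$$

*Step 5: estimating the integral from a new alternative.* Let $B_0=\{b:|\hat x_b-x_0|\le3C_0\ell\}$. Whp, for $x\in I_0$, the bits $\mathbb 1[x_b\le x]$ with $b\notin B_0$ are determined by $\hat x$. Substituting their values turns $\Phi_x$ into a multilinear polynomial $\Phi$ in the bits of $B_0$. Whp this polynomial vanishes for $x\notin I_0$, because $\Theta_x$ does.

Add a new alternative $a$ at a uniform position. Let $\hat\Phi$ be $\Phi$ evaluated at the numbers $(1+Y_{ba})/2$. Given the positions, these are independent unbiased estimates of the bits $\mathbb 1[x_b\le x_a]$, with variance at most $w$. So $\hat\Phi$ is unbiased.

For a unit vector $u$, the function $\langle u,\Phi\rangle$ agrees on the Boolean cube with a sum of products of $O_K(1)$ affine forms. Each form has linear coefficients of Euclidean norm $O(\sqrt{\ell/w})$ and values $O(\ell)$ on the cube. A discrete derivative $\partial_S$ is an average of mixed partial derivatives over a face of the cube. Therefore, for all positions,
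$$\mathbb E\big[\langle u,\hat\Phi\rangle^2\mid\mathcal F,U,\text{positions}\big]\le\sum_{S\subseteq B_0}w^{|S|}\langle u,\partial_S\Phi\rangle^2\le\ell^{C_K}.\tag{8}$$

We also test whether $a$ is nearby. Take the two blocks of alternatives whose estimates are at distance in $(4C_0\ell,5C_0\ell]$ from $x_0$. Omit a block if its interval is not contained in $[0,L]$. Say that $a$ *passes* if its total margin is negative against the better block and positive against the worse one. Each block has at least $\ell w$ members. So whp $a$ passes if $x_a\in I_0$, and fails if $|x_a-x_0|>6C_0\ell$. The test uses no margin from $B_0$. Hence, up to negligible error,
$$\delta\int_{I_0}\Phi_x\,dx=L\,\delta\big(\hat\Phi\,\mathbb 1_{\mathrm{pass}}\big).$$

Let $\mathbf Y$ denote all comparisons of $a$. The probability of passing is $O(\ell/L)$, with or without $U$. By (8) and Cauchy–Schwarz,
$$\big\|\delta(\hat\Phi\,\mathbb 1_{\mathrm{pass}})\big\|^2\le\frac{\ell^{C_K}}L\sum_{\mathbf Y\text{ passing}}\Big(\sqrt{\Pr[\mathbf Y\mid\mathcal F,U]}-\sqrt{\Pr[\mathbf Y\mid\mathcal F]}\Big)^2.$$
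By Bayes' rule, the sum has expectation at most $L^{-1}\int_{|x-x_0|\le6C_0\ell}f(x)\,dx$, with $f$ taken in the configuration on $A+a$. Thus $[\int_{I_0}\Phi_x\,dx]^2\le\ell^{C_K}F_{q+1}$. This exponent depends only on $K$, and not on $R$ or $X$. Squaring (7) proves the claim. ■

### 5.5 The conservation law

**Proof of Claim 5.3** Let $U=U_t(A-a)$, and define
$$\Xi=\log\frac{\Pr[U\mid\mathcal F]}{\Pr[U\mid\mathcal F_{-a}]},\qquad e(x)=\mathbb E[\Xi\mid x_a=x].$$
Given $x_a=0$, the comparisons of $a$ are independent of $(\mathcal F_{-a},U)$. So $\mathbb E[\exp\Xi\mid x_a=0]=1$, and $e(0)\le0$. Also $|\Xi|$ is at most $2\beta$ times the sum of $a$'s absolute margins, so $|e(x)|\le M^C$.

*Step 1: the derivative of $e$.* Fix the other positions and increase $x_a$. When $a$ passes an alternative $b$, only the law of $Y_{ab}$ changes. Let $\mathcal F'$ be $\mathcal F$ without $Y_{ab}$. Let $\bar s$ and $\bar s^U$ be the means of $s_{ab}$ given $\mathcal F'$ and given $(\mathcal F',U)$. Then
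$$\Pr[U\mid\mathcal F]=\Pr[U\mid\mathcal F']\,\frac{1+\xi\bar s^U}{1+\xi\bar s}.$$
So, given $(\mathcal F',U)$, the mean of $\Xi$ jumps by $\psi(\bar s)-\psi(\bar s^U)$. Passing a probe is analogous. Therefore
$$e(x)-e(0)=-\frac{m'-1}L\int_0^x\mathbb E^*_y\big[\psi(\bar s^U)-\psi(\bar s)\big]\,dy-\sum_{(y,\theta):\,y<x}\theta\,\mathbb E^*_y\big[\psi(\bar s^U)-\psi(\bar s)\big].\tag{9}$$
In the integral, $\mathbb E^*_y$ conditions on $x_a=x_b=y$. In the sum over probes it conditions on $x_a=y$, and $\mathcal F'$, $\bar s$ and $\bar s^U$ refer to the margin and sign between $a$ and that probe.

*Step 2: a second-order estimate.* Fix $y\le J_q+\ell R$. Let $j\in\{1,2\}$ be the number of conditioned alternatives, and let $V_t=U_t(B)$, where $B$ omits them. Consider σ-fields $\mathcal F'\subseteq\mathcal F_1\subseteq\mathcal F_2$, generated by $\mathcal F'$ and by variables simulated from one $V_t$. Let $\bar s_i$ be the mean of the sign given $\mathcal F_i$. Let $\eta_i$ be the density on $\mathcal F_i$ of the conditioned law. Writing $\Delta\psi=\psi(\bar s_2)-\psi(\bar s_1)$, we have
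$$\mathbb E^*_y\,\Delta\psi=\mathbb E[(\eta_2-\eta_1)\Delta\psi]+\mathbb E[\eta_1\Delta\psi].$$
Since $\mathbb E[\bar s_2\mid\mathcal F_1]=\bar s_1$, the linear part of the last term vanishes. By (2) and Cauchy–Schwarz,
$$w\,|\mathbb E^*_y\,\Delta\psi|\le C\big(\sqrt{\mathcal H\mathcal D}+\mathcal D\big),\tag{10}$$
where $\mathcal H=\mathbb E(\sqrt{\eta_2}-\sqrt{\eta_1})^2$ and $\mathcal D=\mathbb E(\eta_1+\eta_2)(\bar s_2-\bar s_1)^2$. The triangle inequality, data processing and Lemma 5.6 give $\sum_t\mathcal H\le C\Gamma$.

Let $\mathcal B$ be the event that the estimates $\hat x$ of the conditioned alternatives are within $2C_0\ell$ of $y$. If $j=2$, put $a$ and $b$ in the same half in Lemma 5.4. Then $\mathcal B$ is determined by $\mathcal F'$. Let $\bar L=\max(1,L)$.

Apply Lemma 5.5(a) to $(\bar s_2-\bar s_1)^2$ and to its conditional mean given $\mathcal F_1$. Averaging each conditioned position over an interval of length $\min(L,1/\ell)$ gives
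$$\mathcal D\le C(\ell\bar L)^j\,\mathbb E\big[(\bar s_2-\bar s_1)^2\mathbb 1_{\mathcal B}\big].\tag{11}$$

Define $\Psi_t=(\ell\bar L)^j\,\mathbb E[(\bar s^{V_t}-\bar s)^2\mathbb 1_{\mathcal B}]$. By Lemma 4.2, it is nonincreasing in $t$. On $\mathcal B$, the conditioned alternatives lie whp in an interval $I$ of length at most $\min(L,C\ell)$. As in (3), the expectation in $\Psi_t$ is at most $CL^{-j}\int_{I^j}h$, with $h$ taken for $\mathcal F'$ and $V_t$. So Lemma 5.6 gives
$$\sum_t\Psi_t\le C\ell^4\Gamma,\tag{12}$$
and this remains true if the sum includes the $N/2$ preceding levels.

*Step 3: exchangeability.* For a probe term of (9), take $\mathcal F_1=\mathcal F'$ and $\mathcal F_2=(\mathcal F',U)$. By (10)–(12), its sum over $t$ is at most $C\ell^4\Gamma/w$ in absolute value.

Now consider the integrand of (9). Neither the law given $x_a=x_b=y$ nor $V_{t+1}$ distinguishes $a$ from $b$. Exchanging the two alternatives reverses the sign $s_{ab}$, and $\psi$ is odd. Hence
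$$\mathbb E^*_y\,\psi(\bar s)=\mathbb E_y^*\,\psi(\bar s^{V_{t+1}})=0.$$
So the integrand equals $\mathbb E_y^*[\psi(\bar s^U)-\psi(\bar s^{V_{t+1}})]$.

By Lemma 4.2, we may generate $U$ from $V_{t-1}$, and then $V_{t+1}$ from $U$, using only $\mathcal F'$. Take $\mathcal F_1=(\mathcal F',V_{t+1})$ and $\mathcal F_2=(\mathcal F',U,V_{t+1})$. By (11) and the orthogonality of martingale increments,
$$\mathcal D\le C(\Psi_{t-1}-\Psi_{t+1}).$$
This telescopes. With $t_0=t_*-qN$, monotonicity and (12) give
$$\sum_t\mathcal D\le C\Psi_{t_0-1}\le\frac CN\sum_{t_0-N/2\le t<t_0}\Psi_t\le\frac{C\ell^4}N\,\Gamma.$$
Insert this into (10) and (9), and recall that $e(0)\le0$ and $N=X^8$. For every $x\le J_q+\ell R$,
$$\sum_te(x)\le C\ell^6\Big(\frac X{\sqrt N}+\frac1w\Big)\Gamma\le\frac{C\ell^2}{R^2}\,\Gamma.\tag{13}$$

*Step 4: positivity.* Let $\omega(x)=\exp(-(x-J_q)_+/R)$. It is negligible beyond $J_q+\ell R$, and $\int_0^L\omega\le C\min(L,X)$.

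Fix $\mathcal F$. Let $\bar\omega$ and $\bar\omega^U$ be the means of $\omega(x_a)$ given $\mathcal F$ and given $(\mathcal F,U)$. Let $\pi=\Pr[U\mid\mathcal F]$, $\pi_0=\Pr[U\mid\mathcal F_{-a}]$ and $\pi_\omega=\pi\bar\omega^U/\bar\omega$. Then
$$\mathbb E[\omega(x_a)\Xi\mid\mathcal F]=\bar\omega\,\mathrm{KL}(\pi_\omega\|\pi_0)-\bar\omega\,\mathrm{KL}(\pi_\omega\|\pi).$$
Also $\mathrm{hel}(\pi,\pi_0)\le2\,\mathrm{KL}(\pi_\omega\|\pi_0)+2\,\mathrm{KL}(\pi_\omega\|\pi)$. Taking expectations gives
$$\int\omega f\le2\int\omega e+4L\,\mathbb E\big[\bar\omega\,\mathrm{KL}(\pi_\omega\|\pi)\big].\tag{14}$$

The last expectation equals $\mathbb E[\bar\omega^U\log\bar\omega^U-\bar\omega\log\bar\omega]$. By Lemma 5.4(a), it changes negligibly if, inside $\omega$, we clip $x_a$ to $[\hat x_a-C_0\ell,\hat x_a+C_0\ell]$. On that interval $\omega$ varies by a factor $1+O(\ell/R)$. Bounding KL by $\chi^2$ and using Cauchy–Schwarz,
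$$\mathbb E\big[\bar\omega\,\mathrm{KL}(\pi_\omega\|\pi)\big]\le\frac{C\ell^2}{R^2}\,\mathbb E\int\omega\Big(\sqrt{\mu_a^U}-\sqrt{\mu_a}\Big)^2.$$
Together with Lemma 5.6, (13) and (14), this yields
$$\sum_t\int\omega f\le C\min(L,X)\,\frac{\ell^2}{R^2}\,\Gamma.$$
Finally, Lemma 5.5(a) gives $f(x)\le C\int\omega f/\min(L,1/\ell)$ for $x\le J_q$. Hence $F_q\le C\ell^3XR^{-2}\Gamma\le C\ell^5\Gamma/R$. ■

## 6 Discussion

On data drawn from the noisy comparisons model, the selection problems of Procaccia, Reddi and Shah can be solved to any inverse-polynomial additive accuracy in quasi-polynomial time, at every noise level. In the high-noise range, where dynamic programming is too expensive, the Metropolis method that they used as a benchmark provably succeeds once the alternatives are introduced one at a time.

Our bound is not polynomial, and its exponent is far too large to guide practice. We lose a superpolynomial factor at each of polylogarithmically many levels. A polynomial bound by this route would need $O(\log m)$ levels with a constant loss at each, as well as a faster method for polylogarithmic $w$. We also prove nothing about worst-case starting rankings, or about the noisy orders model.

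Most of the proof uses only weak, independent comparisons and the one-dimensional geometry of rankings. The conservation law uses more: the outcome of a comparison depends on which alternative is better, but not on by how much. It would be interesting to know whether posterior sampling can become hard without this invariance.

## References

[1] H. Azari Soufiani, D. C. Parkes, and L. Xia. A statistical decision-theoretic framework for social choice. In *NIPS*, 2014.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43(5), 2015.

[3] M. Braverman and E. Mossel. Noisy sorting without resampling. In *SODA*, 2008.

[4] G. T. Cantwell and C. Moore. Belief propagation for permutations, rankings, and partial orders. arXiv:2110.00513, 2021.

[5] Z. Hou, J. Liu, and Y. Yu. Simulated annealing and weak Poincaré inequalities with inverse-polynomial accuracy for the Sherrington–Kirkpatrick model. arXiv:2610.09882, 2026.

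[6] B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. In *STOC*, 2025.

[7] D. Hughes, K. Hwang, and L. Xia. Computing optimal Bayesian decisions for rank aggregation via MCMC sampling. In *UAI*, 2015.

[8] D. Kunisky, D. A. Spielman, and X. Yu. Inference of rankings planted in random tournaments. arXiv:2407.16597, 2024.

[9] Z. Li. Sampling in the replica symmetric regime: From $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model. arXiv:2610.08199, 2026.

[10] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. In *FOCS*, 2024.

[11] C. Mao, J. Weed, and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. In *ALT*, 2018.

[12] A. D. Procaccia, S. J. Reddi, and N. Shah. A maximum likelihood approach for selecting sets of alternatives. In *UAI*, 2012.

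[13] A. Rubinstein and S. Vardi. Sorting from noisier samples. In *SODA*, 2017.

[14] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

[15] H. P. Young. Condorcet's theory of voting. *American Political Science Review*, 82(4):1231–1244, 1988.
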